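\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp viscosity selection in closed loop]{SHARP VISCOSITY SELECTION CRITERIA FOR THE CLOSED-LOOP REGULARIZED NEWTON DYNAMIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a maximal monotone operator on a real Hilbert space, with at least one zero, and let $\eps(\cdot)$ be a positive, locally absolutely continuous control which decreases to zero. We consider the regularized Newton dynamic
\[
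v(t)\in Ax(t),\qquad \alpha(\|\dot x(t)\|)\dot x(t)+\dot v(t)+v(t)+\eps(t)x(t)=0 .
\]
The feedback $\alpha$ is nondecreasing, with power-type bounds on its first two derivatives. For three classes of operators, we determine exactly which controls force all global trajectories to converge strongly to the zero of minimal norm. When $\alpha(r)=r^{p-1}$, $p\ge1$, the necessary and sufficient conditions are
\[
\int_0^{+\infty}\eps^{\frac2{p+1}}dt=+\infty,\qquad
\int_0^{+\infty}t^{\frac{p-1}{p+1}}\eps^{\frac2{p+1}}dt=+\infty,\qquad
\int_0^{+\infty}\eps^{\frac1p}dt=+\infty,
\]
respectively for maximal monotone operators in infinite dimension, for convex functions in infinite dimension, and for convex functions in finite dimension. For $p=1$ they all reduce to the classical slow control condition. For $p>1$ they are distinct, and each of them allows integrable controls. We prove the same three criteria for a proximal extragradient algorithm with relative error at most $1/4$, which includes a Newton method with cubic regularization and an extragradient correction.
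\end{abstract}

\maketitle

\section{Introduction}

Let $\Hs\neq\{0\}$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $A:\Hs\rightrightarrows\Hs$ be a maximal monotone operator whose set of zeros $\zer A$ is nonempty. This set is closed and convex, and we write $x^*$ for its element of minimal norm. The notation $A=\partial\Phi$ always means that $A$ is the subdifferential of a closed convex proper function $\Phi$.

The regularized Newton dynamic of Attouch and Svaiter \cite{AS} is
\[
v(t)\in Ax(t),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0 .
\]
Under suitable conditions on the Levenberg--Marquardt parameter $\lambda$, its trajectories converge weakly to a zero of $A$. The limit depends on the initial data, and the convergence need not be strong \cite{AB}.

To select a particular zero, Abbas \cite{Ab} added a vanishing Tikhonov term $\eps(t)x(t)$. For $A=\partial\Phi$ and constant $\lambda$, it is shown in \cite{Ab} that the trajectories converge weakly to $x^*$ when the control is slow, that is,
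\begin{equation}\label{slow}
\int_0^{+\infty}\eps(t)\,dt=+\infty .
\end{equation}
That result requires further hypotheses, notably those of Attouch and Czarnecki \cite{AC}. Strong convergence is obtained when $\nabla\Phi$ has a Lipschitz constant smaller than $\lambda$.

With a constant $\lambda$, the system behaves like a first-order method. In particular \eqref{slow} is necessary, and the perturbation of the problem cannot be removed at an integrable rate. Newton-type methods gain their speed by letting $\lambda$ vanish with the length of the step, as in the cubic regularization of Nesterov and Polyak \cite{NP}. In continuous time this corresponds to a closed-loop law $\lambda(t)=\alpha(\|\dot x(t)\|)$, of the kind introduced by Attouch, Redont and Svaiter \cite{ARS}. We are thus led to the system
\begin{subequations}\label{RN}
\begin{align}
&v(t)\in Ax(t),\label{RNa}\\
&\alpha(\|\dot x(t)\|)\,\dot x(t)+\dot v(t)+v(t)+\eps(t)x(t)=0.\label{RNb}
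\end{align}
\end{subequations}
The selection property for this system is one of the questions left open in \cite[Section 5]{Ab}. We study it under the following standing assumptions.

\begin{itemize}
\item[$(\mathcal H_\alpha)$] The function $\alpha:\,]0,+\infty[\,\to\,]0,+\infty[$ is of class $C^2$ and, for some $K\ge0$,
\[
0\le r\alpha'(r)\le K\alpha(r),\qquad r^2|\alpha''(r)|\le K\alpha(r)\qquad\text{for all }r>0 .
\]
We set $\alpha(0)=\lim_{r\downarrow0}\alpha(r)$.
\item[$(\mathcal H_\eps)$] The control $\eps:[0,+\infty[\,\to\,]0,+\infty[$ is locally absolutely continuous, nonincreasing, and tends to zero.
\end{itemize}

The model feedback is $\alpha(r)=Mr^{p-1}$, with $M>0$ and $p\ge1$. The case $p=1$ is that of \cite{Ab}, and $p=2$ is cubic regularization. We show that, in closed loop, \eqref{slow} splits into three conditions:
\begin{align*}
(\mathcal S_1)\qquad&\int_0^{+\infty}\inf_{\rho>0}\Big(\rho^2+\frac{\eps(t)}{\alpha(\rho)}\Big)dt=+\infty,\\
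(\mathcal S_2)\qquad&\int_0^{+\infty}\inf_{\rho>0}\Big((1+t)\rho^2+\frac{\eps(t)}{\alpha(\rho)}\Big)dt=+\infty,\\
(\mathcal S_3)\qquad&\int_0^{+\infty}\inf_{\rho>0}\Big(\rho+\frac{\eps(t)}{\alpha(\rho)}\Big)dt=+\infty .
\end{align*}
Let us say that $\eps$ \emph{selects} in a class of operators if, for every $A$ in the class with $\zer A\ne\emptyset$, every global trajectory of \eqref{RN} converges strongly to $x^*$. Our main result, Theorem \ref{main}, gives the following equivalences.
\begin{itemize}
\item If $\dim\Hs=\infty$, then $\eps$ selects among maximal monotone operators if and only if $(\mathcal S_1)$ holds.
\item If $\dim\Hs=\infty$, then $\eps$ selects among subdifferentials if and only if $(\mathcal S_2)$ holds.
\item If $\dim\Hs<\infty$, then $\eps$ selects among subdifferentials if and only if $(\mathcal S_3)$ holds.
\end{itemize}
No smoothness or growth condition on $A$ enters the asymptotic analysis. For nonconstant $\alpha$, however, we prove the existence of trajectories only for smooth operators (Theorem \ref{exist}). The discrete version, Theorem \ref{discrete}, is well defined for every maximal monotone operator and obeys the same three criteria.

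Here is the idea of the proof. The pull toward $x^*$ has strength $\eps/\lambda$, and $\lambda$ is determined by the trajectory itself. One slowly converging component can keep $\lambda$ large, and thereby shield all the other components from the control. We must therefore find out how slowly the speed $r(t)$ can decay on a trajectory which escapes the control. The constraints are $\int r^2<+\infty$ for monotone operators, $\int tr^2<+\infty$ for convex functions, and $\int r<+\infty$ for convex functions in finite dimension. Each condition $(\mathcal S_i)$ says that no such speed makes $\eps/\alpha(r)$ integrable.

The main obstacle is that $\lambda(t)=\alpha(\|\dot x(t)\|)$ is merely measurable and may vanish, so that the Minty variable $x+v/\lambda$ used in \cite{AS,Ab} cannot be differentiated. We replace it by a nonlinear change of variable. The error which this creates is quadratic in $\dot v$, and is controlled by the decrease of the residual.

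Let us compare with other work. For the first-order flow $\dot x+\partial\Phi(x)+\eps x\ni0$, Cominetti, Peypouquet and Sorin \cite{CPS} proved strong selection for every vanishing control satisfying \eqref{slow}. For constant $\alpha$ and $A=\partial\Phi$, the sufficiency part of our theorem can be reduced to theirs by Minty's transformation and a change of time. Open-loop parameters were considered by Bo\c t and Csetnek \cite{BC}, with a penalty term, and by Hoang and Ramm \cite{HR}, with $\lambda=\eps$. Closed-loop proximal flows without a Tikhonov term were studied by Attouch, Marques Alves and Svaiter \cite{AAS} and by Lin and Jordan \cite{LJ}. Anchoring terms are known to accelerate the decay of residuals \cite{BN}, also in high-order methods \cite{Ch,JY}. Those high-order results concern oracle complexity, about which we make no claim. To our knowledge, no necessary and sufficient selection criterion was known in closed loop.

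Section 2 deals with the existence of trajectories. Section 3 contains the main theorem and a rate of convergence. Section 4 treats the algorithm, and Section 5 lists open questions.

\section{Existence and uniqueness of global solutions}

Assumptions $(\mathcal H_\alpha)$ and $(\mathcal H_\eps)$ are in force from now on. We refer to \cite{BaCom} for Opial's lemma, the surjectivity of coercive maximal monotone operators, and the weak-strong sequential closedness of the graph of $A$.

\subsection{Definition of strong solutions}

A \emph{strong global solution}, or \emph{trajectory}, is a pair of locally absolutely continuous functions $x,v:[0,+\infty[\,\to\Hs$ which satisfies \eqref{RNa} for all $t$ and \eqref{RNb} for almost all $t$. Set
\[
P(\xi)=\alpha(\|\xi\|)\xi,\qquad F(t)=v(t)+\eps(t)x(t),
\]
so that \eqref{RNb} reads $P(\dot x)+\dot v=-F$. Monotonicity, applied to difference quotients, gives $\langle\dot x,\dot v\rangle\ge0$ almost everywhere. Hence, almost everywhere,
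\begin{equation}\label{basic}
\|P(\dot x)\|^2+\|\dot v\|^2\le\|F\|^2,\qquad
\langle F,\dot v\rangle\le-\|\dot v\|^2,\qquad
\langle F,\dot x\rangle\le-\|P(\dot x)\|\,\|\dot x\|.
\end{equation}

\subsection{Inversion of the feedback law}

Let $\beta:[0,+\infty[\,\to[0,+\infty[$ be the inverse of $r\mapsto r\alpha(r)$. The inverse of $P$ is $N(w)=\beta(\|w\|)w/\|w\|$, with $N(0)=0$.

\begin{lem}\label{feedback}
For $\kappa\ge1$ and $r,s>0$,
\begin{equation}\label{doubling}
\alpha(\kappa r)\le\kappa^K\alpha(r),\qquad\beta(\kappa s)\le\kappa\beta(s),\qquad
\frac{\beta(s)}{(1+K)s}\le\beta'(s)\le\frac{\beta(s)}s .
\end{equation}
There is a constant $C_K$, depending only on $K$, such that for $w\ne0$ and $\|h\|\le\|w\|$,
\begin{equation}\label{taylor}
\|DN(w)\|\le\frac{\beta(\|w\|)}{\|w\|},\qquad
\|N(w+h)-N(w)-DN(w)h\|\le C_K\,\beta(\|w\|)\frac{\|h\|^2}{\|w\|^2}.
\end{equation}
\end{lem}

\begin{proof}
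The first inequality follows by integrating $\alpha'/\alpha\le K/r$. With $r=\beta(s)$ we have
\[
\frac{\beta(s)}s=\frac1{\alpha(r)},\qquad\beta'(s)=\frac1{\alpha(r)+r\alpha'(r)},\qquad
\beta''(s)=-\big(2\alpha'(r)+r\alpha''(r)\big)\beta'(s)^3 .
\]
This gives the rest of \eqref{doubling}, and $|\beta''(s)|\le3K\beta(s)/s^2$.

The operator $DN(w)$ is multiplication by $\beta'(\|w\|)$ on $\R w$ and by $\beta(\|w\|)/\|w\|$ on $w^\perp$. By the product rule, $\|D^2N(w)\|$ is at most $\beta(\|w\|)/\|w\|^2$ times a constant depending on $K$. Taylor's formula then gives \eqref{taylor} when $\|h\|\le\|w\|/2$. When $\|w\|/2\le\|h\|\le\|w\|$, it suffices to note that each of the three terms has norm at most $2\beta(\|w\|)$.
\end{proof}

In each condition $(\mathcal S_i)$, the first term increases with $\rho$ and the second does not. The infimum therefore lies between the common value of the two terms at their crossing point and twice that value. In particular,
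\begin{equation}\label{S3}
(\mathcal S_3)\iff\int_0^{+\infty}\beta(\eps(t))\,dt=+\infty .
\end{equation}
For $\alpha(r)=Mr^{p-1}$, the same observation gives the three integrals displayed in the abstract.

\subsection{Global existence and uniqueness results}

\begin{thm}\label{exist}
Let $v_0\in Ax_0$. System \eqref{RN} has a strong global solution with $(x(0),v(0))=(x_0,v_0)$ in each of the following cases:
\begin{itemize}
\item[(i)] $\alpha$ is constant;
\item[(ii)] $\dim\Hs<\infty$ and $A:\Hs\to\Hs$ is of class $C^1$;
\item[(iii)] $A:\Hs\to\Hs$ has a locally Lipschitz derivative, and either $A$ is linear or $r/\alpha(r)$ is bounded near $0$.
\end{itemize}
The solution is unique in cases (i) and (iii), and of class $C^1$ in cases (ii) and (iii).
\end{thm}

\begin{proof}
Case (i) is proved in \cite[Theorem 2.1]{Ab} for subdifferentials. That proof uses only the Lipschitz continuity of the resolvent, so it applies to any maximal monotone operator.

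In the other cases, $P+DA(x)$ is continuous, strictly monotone and coercive, hence bijective. The system is therefore equivalent to $\dot x=G(t,x)$, where $\xi=G(t,x)$ is the solution of
\[
P(\xi)+DA(x)\xi=-(Ax+\eps(t)x).
\]
Taking the scalar product with $\xi$ gives $\|\xi\|\le\beta(\|Ax+\eps(t)x\|)$. For $\xi\ne0$, the operator $DP(\xi)$ is symmetric with spectrum in $[\alpha(\|\xi\|),(1+K)\alpha(\|\xi\|)]$. Thus $Q=DP(\xi)+DA(x)$ has a monotone inverse, of norm at most $1/\alpha(\|\xi\|)$. By the implicit function theorem, $\xi$ is locally a $C^1$ function of $DA(x)$ and $Ax+\eps(t)x$ wherever the latter is nonzero. Together with the bound on $\|\xi\|$, this shows that $G$ is continuous. Peano's theorem gives local existence in case (ii).

In case (iii), fix $t$ and consider a segment $x_\tau=x+\tau h$, $h\neq0$, in a ball where $DA$ is $L$-Lipschitz. The vector $Ax_\tau+\eps(t)x_\tau$ vanishes for at most one $\tau$. Elsewhere $\xi=G(t,x_\tau)$ is locally Lipschitz in $\tau$, and difference quotients give, almost everywhere,
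\[
\frac{d\xi}{d\tau}=-Q^{-1}\big(DA(x_\tau)h+\eps(t)h+\zeta\big),\qquad\|\zeta\|\le L\|h\|\|\xi\| .
\]
Since $Q^{-1}DA(x_\tau)=I-Q^{-1}DP(\xi)$ and $Q^{-1}$ is monotone,
\[
\Big\langle\frac{d\xi}{d\tau},h\Big\rangle\le\Big(K+\frac{L\|\xi\|}{\alpha(\|\xi\|)}\Big)\|h\|^2 .
\]
Here $L=0$ if $A$ is linear. Hence $\langle G(t,x)-G(t,x'),x-x'\rangle\le C\|x-x'\|^2$ locally. For a continuous vector field on a Hilbert space, this one-sided condition implies local existence and uniqueness \cite[\S3]{De}.

Finally, \eqref{basic} gives $\|\dot v\|\le\|F\|$ and $\|\dot x\|\le\beta(\|F\|)\le\beta(1)(1+\|F\|)$, while $\|F\|\le\|v\|+\eps(0)\|x\|$. By Gronwall's lemma, $x$ is Lipschitz on every bounded interval of existence. Maximal solutions are therefore global.
\end{proof}

\section{Asymptotic analysis and convergence properties}

In this section $(x,v)$ is any trajectory of \eqref{RN}. We set
\[
r=\beta(\|F\|),\qquad b=\beta(\eps),\qquad y=x+N(F),
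\]
and, at the times when $F\ne0$,
\[
\mu=\frac1{\alpha(r)}=\frac r{\|F\|},\qquad\gamma=\mu\eps,\qquad q=r\,\frac{\|\dot v\|^2}{\|F\|^2}.
\]
Thus $y=x+\mu F$ and $\|y-x\|=r$. The function $y$ is our substitute for the Minty variable, and $\gamma$ measures the effective strength of the control.

For $0<\delta\le1$, choose $T_\delta$ such that $b(T_\delta)\le\delta/2$, and put
\[
\Omega_\delta=\{t\ge T_\delta:\ \|F(t)\|>\delta\eps(t)\}.
\]
The functions $r$ and $y$ are continuous everywhere, and locally absolutely continuous where $F\ne0$. The letter $C$ denotes constants which are independent of time but may depend on the trajectory.

\subsection{Preliminary results}

Almost everywhere on $\{F\neq0\}$ we have
\begin{equation}\label{speed}
\|\dot x\|\le r\le2\|\dot x\|+4q,\qquad\langle F,\dot x\rangle\le-\|F\|\Big(\frac r4-q\Big).
\end{equation}
Indeed, if $\|\dot v\|\le\|F\|/2$, then $\|P(\dot x)\|\ge\|F\|/2$, and so $\|\dot x\|\ge r/2$. Otherwise $q\ge r/4$. In both cases \eqref{speed} follows from \eqref{basic}.

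The next lemma is the key estimate.

\begin{lem}\label{key}
There are constants $C_1,C_2\ge1$, depending only on $K$, such that almost everywhere on $\Omega_\delta$,
\[
E:=\|\dot y+\mu F\|+q+3\gamma r\ \le\ -C_1\dot r+\frac{C_2}\delta\,|\dot b|\,\|x\| .
\]
\end{lem}

\begin{proof}
The function $s\mapsto\beta(s)/s$ is nonincreasing. On $\Omega_\delta$ we therefore have $\mu\le\beta(\delta\eps)/(\delta\eps)\le b/(\delta\eps)$. With \eqref{doubling}, this gives
\begin{equation}\label{mu}
\gamma\le\frac b\delta\le\frac12,\qquad\mu|\dot\eps|\le\frac{1+K}\delta|\dot b| .
\end{equation}
We have $\dot F=\dot v+\eps\dot x+\dot\eps x$ and $\|\dot v\|^2/\|F\|=q/\mu$. By \eqref{basic} and \eqref{speed},
\[
\frac d{dt}\|F\|\le-\frac1\mu\Big(q+\frac{\gamma r}4-\gamma q\Big)+|\dot\eps|\|x\|
\le-\frac{q+\gamma r}{4\mu}+|\dot\eps|\|x\| .
\]
Multiplying by $\beta'(\|F\|)\in[\mu/(1+K),\mu]$, we obtain
\begin{equation}\label{rdot}
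q+\gamma r\le4(1+K)\big(-\dot r+\mu|\dot\eps|\|x\|\big).
\end{equation}
On the other hand $\dot x=-N(F+\dot v)$, so that
\[
\dot y+\mu F=-\big[N(F+\dot v)-N(F)-DN(F)\dot v\big]+DN(F)(\eps\dot x+\dot\eps x).
\]
Since $\|\dot v\|\le\|F\|$, inequality \eqref{taylor} yields $\|\dot y+\mu F\|\le C_Kq+\gamma r+\mu|\dot\eps|\|x\|$. We conclude by \eqref{rdot} and \eqref{mu}.
\end{proof}

\begin{lem}\label{lyap}
The functions $x$ and $y$ are bounded. Let $R=\sup_t\|x(t)\|$. Then $\|F\|+R\eps$ is nonincreasing, and $F$, $v$ and $x-y$ tend strongly to zero.

Set $\omega_\delta=C_1r+C_2Rb/\delta$. For each $z\in\zer A$ there is $M_z\ge0$ such that $V_{z,\delta}=\frac12\|y-z\|^2+M_z\omega_\delta$ satisfies, almost everywhere on $\Omega_\delta$,
\begin{align}
&E\le-\dot\omega_\delta,\label{omega}\\
&\dot V_{z,\delta}+r^2+\mu\langle v,x-z\rangle+\gamma\langle y,y-z\rangle\le0 .\label{V}
\end{align}
\end{lem}

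\begin{proof}
Let $z\in\zer A$ and $m=\max(\|y-z\|,\|z\|)$. By monotonicity $\langle v,x-z\rangle\ge0$, and hence
\begin{equation}\label{small}
\eps\langle x,x-z\rangle\le\|F\|\,\|x-z\| .
\end{equation}
From $y=x+\mu F$ we get
\[
\langle\mu F,y-z\rangle=r^2+\mu\langle v,x-z\rangle+\gamma\langle x,x-z\rangle,\qquad
\langle x,x-z\rangle\ge\langle y,y-z\rangle-3rm .
\]
Consequently, almost everywhere on $\Omega_\delta$,
\begin{equation}\label{fejer}
\frac12\frac d{dt}\|y-z\|^2+r^2+\mu\langle v,x-z\rangle+\gamma\langle y,y-z\rangle\le Em .
\end{equation}

When $\|y-z\|>\|z\|$ we have $\langle y,y-z\rangle\ge0$. Thus $\dot m\le E$ almost everywhere on $\Omega_1$. The function $U=m+C_1r$ satisfies $\|x\|\le2U$, so Lemma \ref{key} gives $\dot U\le2C_2|\dot b|U$ there. On each component of $\Omega_1$, it therefore grows by a factor at most $\exp(2C_2b(0))$.

At a time $t\ge T_1$ outside $\Omega_1$, we have $r\le b(0)$, and \eqref{small} gives $\|x-z\|\le1+\|z\|$. So $U$ is bounded outside $\Omega_1$, hence everywhere, and $x,y$ are bounded. Now \eqref{omega} follows from Lemma \ref{key}, and \eqref{V} follows from \eqref{fejer} with $M_z=\sup m$.

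By \eqref{basic}, $\frac d{dt}\|F\|\le R|\dot\eps|$ almost everywhere. So $\|F\|+R\eps$ is nonincreasing, and $\|F\|$ has a limit. Suppose that this limit is positive. Then all large times belong to $\Omega_1$, the function $r$ stays away from zero, and $\gamma\to0$. By \eqref{V}, $V_{z,1}\to-\infty$, which is impossible. Hence $F\to0$, and so $v\to0$ and $r\to0$.
\end{proof}

We can now describe the trajectories which escape the control. The argument by a trapping level is familiar in Tikhonov regularization; compare \cite{CPS,Ma}.

\begin{prop}\label{dichotomy}
The function $x(\cdot)$ converges weakly to a zero of $A$. If it does not converge strongly to $x^*$, then there are $\delta$ and $T$ such that $[T,+\infty[\,\subset\Omega_\delta$ and
\begin{equation}\label{free}
\int_T^{+\infty}\big(\gamma+r^2+q+\mu\langle v,x-x^*\rangle\big)\,dt<+\infty .
\end{equation}
\end{prop}

\begin{proof}
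Since $v\to0$, every weak cluster point of $x$ lies in $\zer A$. As $x$ is bounded and $x^*$ is the projection of $0$ onto $\zer A$,
\begin{equation}\label{angle}
\liminf_{t\to+\infty}\,\langle x^*,x(t)-x^*\rangle\ge0 .
\end{equation}
Suppose that $x$ does not converge strongly to $x^*$. Choose $\delta\in\,]0,1]$ with $\limsup\frac12\|x-x^*\|^2>\delta^2$, and let $V=V_{x^*,\delta}$. We have $V=\frac12\|x-x^*\|^2+o(1)$. By \eqref{angle} and $x-y\to0$, there is $T\ge T_\delta$ such that, for $t\ge T$,
\[
V(t)\ge\delta^2\quad\Longrightarrow\quad\langle y,y-x^*\rangle\ge\delta^2\ \text{ and }\ \langle x,x-x^*\rangle>\delta\|x-x^*\| .
\]
By \eqref{small}, such a time belongs to $\Omega_\delta$. Hence \eqref{V} gives
\[
\dot V+r^2+\mu\langle v,x-x^*\rangle+\delta^2\gamma\le0\qquad\text{a.e. on }\{t\ge T:V(t)\ge\delta^2\}.
\]
If $V\le\delta^2$ at some time after $T$, then $V\le\delta^2$ at all later times, contrary to the choice of $\delta$. So $V>\delta^2$ on $[T,+\infty[$. Integrating the last inequality and \eqref{omega}, we obtain \eqref{free}.

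For every $z\in\zer A$, inequality \eqref{V} now gives $\dot V_{z,\delta}\le C\gamma$, which is integrable. Thus $V_{z,\delta}$ has a limit, and so does $\|x-z\|$. Opial's lemma gives weak convergence.
\end{proof}

Two more lemmas are needed in the convex case. They do not involve the dynamic, and will be used again in Section 4.

\begin{lem}\label{dyadic}
Let $r:[T,+\infty[\,\to\,]0,+\infty[$ be any measurable function, and set
\[
\Gamma(t)=\eps(t)+\int_t^{+\infty}\alpha(r(s))r(s)^2\,ds .
\]
If $\int_T^{+\infty}\Gamma/\alpha(r)\,dt<+\infty$, then $(\mathcal S_2)$ fails. Moreover, $\Gamma(2^j)\le2^{-j}\alpha(2^{-j})$ for all large $j$.
\end{lem}

\begin{proof}
For large $j$, let $I_j=[2^j,2^{j+1}[$. Define $\rho_j>0$ by $2^j\alpha(\rho_j)\rho_j^2=\Gamma(2^j)$, and put $a_j=4^j\rho_j^2$. Since $\int_{I_j}\alpha(r)r^2\le\Gamma(2^j)$, we have $r\le2\rho_j$ on at least half of $I_j$. Therefore
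\[
d_j:=\int_{I_j}\frac\Gamma{\alpha(r)}\,dt\ \ge\ 2^{j-1}\frac{\Gamma(2^{j+1})}{\alpha(2\rho_j)}=\frac{a_{j+1}}4\,\frac{\alpha(\rho_{j+1})}{\alpha(2\rho_j)} .
\]
If $\rho_{j+1}\ge\rho_j/4$, then $a_{j+1}\le4\cdot8^Kd_j$ by \eqref{doubling}. Otherwise $a_{j+1}\le a_j/4$. In both cases $a_{j+1}\le a_j/4+4\cdot8^Kd_j$, so $\sum a_j<+\infty$.

Taking $\rho=\rho_j$ in $(\mathcal S_2)$ shows that the integral over $I_j$ is at most $4a_j$. Hence $(\mathcal S_2)$ fails. The last assertion holds as soon as $a_j\le1$.
\end{proof}

A finite sequence $X_0,\dots,X_m$ in $\R^n$ is \emph{self-contracted} if $\|X_{j+1}-X_k\|\le\|X_j-X_k\|$ whenever $j<k$. The length $\sum\|X_{j+1}-X_j\|$ of such a sequence is at most $c_n$ times its diameter, where $c_n\geq1$ depends only on $n$. This is \cite[Theorem 3.3]{DDDL}, applied to a step function; that theorem extends a result of Manselli and Pucci \cite{MP}. By adding one dimension, we obtain a version which tolerates errors.

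\begin{lem}\label{length}
Let $z_0,\dots,z_m\in\R^n$. For $0\le j<m$, let $e_j\ge0$ and let $Z_j$ be a nonempty closed set such that
\begin{itemize}
\item[(a)] $\|z_{j+1}-\zeta\|\le\|z_j-\zeta\|+e_j$ for all $\zeta\in Z_j$;
\item[(b)] $\dist(z_k,Z_j)\le e_j+\dots+e_{k-1}$ for all $j<k\le m$.
\end{itemize}
Then $\sum_j\|z_{j+1}-z_j\|\le\Lambda_n\big(\max_{i,j}\|z_i-z_j\|+\sum_je_j\big)$, where $\Lambda_n$ depends only on $n$.
\end{lem}

\begin{proof}
Put $d_j=\|z_{j+1}-z_j\|$, $\eta=1/(2c_{n+1})$, and $\tau_j=\sum_{i<j}(\eta d_i+2e_i/\eta)$. Fix $j<k$, and write $D=\sum_{j\le i<k}d_i$ and $\Sigma=\sum_{j\le i<k}e_i$. By (b), there is $\zeta\in Z_j$ with $\|z_k-\zeta\|\le\Sigma$.

The function $u\mapsto\|z_{j+1}-u\|^2-\|z_j-u\|^2$ is $2d_j$-Lipschitz. By (a), its value at $\zeta$ is at most $2e_j(D+\Sigma)$. Hence
\begin{align*}
\|z_{j+1}-z_k\|^2-\|z_j-z_k\|^2&\le2d_j\Sigma+2e_j(D+\Sigma)\\
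&\le(\tau_{j+1}-\tau_j)(\tau_k-\tau_j)\le(\tau_k-\tau_j)^2-(\tau_k-\tau_{j+1})^2 .
\end{align*}
So the sequence $(z_j,\tau_j)$ is self-contracted in $\R^{n+1}$, and
\[
\sum_jd_j\le c_{n+1}\Big(\max_{i,j}\|z_i-z_j\|+\eta\sum_jd_j+\frac2\eta\sum_je_j\Big).
\]
Since $c_{n+1}\eta=1/2$, the result follows.
\end{proof}

\subsection{Asymptotic selection of the solution of minimal norm}

We now come to the main theorem.

\begin{thm}\label{main}
Assume $(\mathcal H_\alpha)$ and $(\mathcal H_\eps)$, and let $A$ be maximal monotone with $\zer A\ne\emptyset$. For every strong global solution of \eqref{RN}, $x(t)$ converges strongly to $x^*$ in each of the following cases:
\begin{itemize}
\item[(i)] $(\mathcal S_1)$ holds;
\item[(ii)] $A=\partial\Phi$, and $(\mathcal S_2)$ holds;
\item[(iii)] $A=\partial\Phi$, $\dim\Hs<\infty$, and $(\mathcal S_3)$ holds.
\end{itemize}
Conversely, in each of the following cases there is an operator $A$ of the indicated type, with a strong global solution which does not converge even weakly to $x^*$:
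\begin{itemize}
\item[(i$'$)] $(\mathcal S_1)$ fails and $\dim\Hs=\infty$: $A$ is bounded, linear and skew-symmetric;
\item[(ii$'$)] $(\mathcal S_2)$ fails and $\dim\Hs=\infty$: $A$ is the gradient of a continuous convex quadratic form;
\item[(iii$'$)] $(\mathcal S_3)$ fails: $A=0$.
\end{itemize}
\end{thm}

\begin{proof}
To prove (i)--(iii), suppose that $x$ does not converge strongly to $x^*$. Take $\delta$ and $T$ as in Proposition \ref{dichotomy}. We show that the relevant condition fails.

\smallskip
(i) By \eqref{free}, the function $r^2+\eps/\alpha(r)$ is integrable. Hence $(\mathcal S_1)$ fails.

\smallskip
(ii) Convexity gives
\[
\langle v(s),x(t)-x(s)\rangle\le\Phi(x(t))-\Phi(x(s))\le\langle v(t),x(t)-x(s)\rangle .
\]
Since $v$ is continuous, $\Phi\circ x$ is locally absolutely continuous, with derivative $\langle v,\dot x\rangle$. Let $W=\Phi(x)-\min\Phi+\frac\eps2\|x\|^2$. By convexity and \eqref{speed},
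\begin{equation}\label{W}
0\le W\le\langle v,x-x^*\rangle+\frac{R^2}2\eps,\qquad
\dot W\le\langle F,\dot x\rangle\le-\frac14\alpha(r)r^2+\|F\|q .
\end{equation}
For $s\ge t\ge T$, Lemma \ref{lyap} gives $\|F(s)\|\le(1+R/\delta)\|F(t)\|$. Also $b\le r/\delta$ on $\Omega_\delta$, so \eqref{omega} gives $\int_t^{+\infty}q\le\omega_\delta(t)\le Cr(t)$. Integrating \eqref{W} from $t$ to $+\infty$ and multiplying by $\mu(t)$, we find
\[
\frac1{\alpha(r(t))}\int_t^{+\infty}\alpha(r)r^2\,ds\le4\mu(t)W(t)+Cr(t)^2 .
\]
By \eqref{free} and \eqref{W}, the right-hand side is integrable, and so is $\gamma=\eps/\alpha(r)$. Lemma \ref{dyadic} shows that $(\mathcal S_2)$ fails.

\smallskip
(iii) Since $\dot x=-N(F+\dot v)$, inequality \eqref{taylor} allows us to write
\[
\dot x=-\mu v+f,\qquad\|f\|\le R\gamma+(1+C_K)\sqrt{rq}.
\]
Given a partition $T=t_0<\dots<t_m=T'$, set
\[
z_j=x(t_j),\qquad e_j=\int_{t_j}^{t_{j+1}}\|f\|\,dt,\qquad
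Z_j=\Big\{\zeta:\Phi(\zeta)\le\min_{[t_j,t_{j+1}]}\Phi\circ x\Big\}.
\]
We have $\langle v,x-\zeta\rangle\ge0$ whenever $\Phi(\zeta)\le\Phi(x)$. This gives property (a) of Lemma \ref{length}. If $x(t)\notin Z_j$, we may take for $\zeta$ the projection of $x(t)$ onto $Z_j$. It follows that $\frac d{dt}\dist(x,Z_j)\le\|f\|$ for almost all $t\ge T$. Since $x$ meets $Z_j$ during $[t_j,t_{j+1}]$, property (b) holds as well.

Taking the supremum over all partitions, we obtain
\[
\int_T^{T'}\|\dot x\|\,dt\le\Lambda_n\Big(2R+\int_T^{T'}\|f\|\,dt\Big),\qquad n=\dim\Hs .
\]
By \eqref{speed}, \eqref{free} and the Cauchy--Schwarz inequality,
\[
\int_T^{T'}r\,dt\le C+C\Big(\int_T^{T'}r\,dt\Big)^{1/2},
\]
with $C$ independent of $T'$. Thus $r+\eps/\alpha(r)$ is integrable, and $(\mathcal S_3)$ fails.

\smallskip
We turn to the counterexamples. They are linear, so $x^*=0$, and Theorem \ref{exist} provides global solutions of class $C^1$.

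\smallskip
(iii$'$) By \eqref{S3}, $b$ is integrable. For $A=0$ we have $\|\dot x\|=\beta(\eps\|x\|)\le b\|x\|$ as long as $\|x\|\ge1$. If $\|x(0)\|>\exp\int_0^{+\infty}b\,dt$, then $\|x(t)\|>1$ for all $t$.

\smallskip
(i$'$) and (ii$'$) Put $\nu=2$ in case (i$'$), and $\nu=1$ in case (ii$'$). For $j\ge0$, let $J_j=[2^j-1,2^{j+1}-1[$ and $h_j=2^{-j/\nu}$. Define $\rho_j>0$ by
\[
2^{-j}(\rho_j/h_j)^2\,\alpha(\rho_j)=\eps(2^j-1).
\]
The sequence $(\rho_j)$ is nonincreasing. Set $\rho(t)=\rho_j$ for $t\in J_j$.

For $j\ge1$, the observation preceding \eqref{S3} shows that the integrand of the failing condition is at least $2^{-j-1}(\rho_j/h_j)^2$ on $J_{j-1}$. Consequently
\begin{equation}\label{Theta}
\Theta:=\sum_{j\ge0}(\rho_j/h_j)^2<+\infty,\qquad
\int_0^{+\infty}\frac{\eps(t)}{\alpha(\rho(t))}\,dt\le\sum_{k\ge0}\frac{\eps(k)}{\alpha(\rho(k))}\le\Theta .
\end{equation}

Identify a closed subspace of $\Hs$ with the real Hilbert space of square-summable complex sequences $(z_{-1},z_0,z_1,\dots)$. Let $A$ vanish on its orthogonal complement, and multiply the coordinate $z_j$ by $a_j$, where $a_{-1}=0$ and, for $j\ge0$,
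\[
a_j=\mathrm i\,h_j\alpha(\rho_j)\quad\text{if }\nu=2,\qquad a_j=h_j\alpha(\rho_j)\quad\text{if }\nu=1 .
\]
This operator is of the required type. By \eqref{Theta}, we may start from the point of this subspace given by
\begin{equation}\label{init}
z_{-1}(0)=1,\qquad z_j(0)=3e^{2+\Theta}\rho_j/h_j\quad(j\ge0).
\end{equation}
With $\lambda=\alpha(\|\dot x\|)$, the equations are $(\lambda+a_j)\dot z_j=-(\eps+a_j)z_j$.

We claim that $\|\dot x(t)\|>\rho(t)$ for all $t$. Otherwise there is a first time $t$ with $\|\dot x(t)\|\le\rho(t)$, because $\dot x$ is continuous and $\rho$ is right-continuous. Let $t\in J_j$. On $[0,t[$ we have $\lambda\ge\alpha(\rho)\ge\alpha(\rho_j)$, and hence
\[
\operatorname{Re}\frac{\eps+a_j}{\lambda+a_j}\le\frac\eps\lambda+\Big(\frac{|a_j|}\lambda\Big)^\nu\le\frac\eps{\alpha(\rho)}+2^{-j}.
\]
Since $t<2^{j+1}$, it follows that $|z_j(t)|\ge3\rho_j/h_j$. But $\lambda(t)\le\alpha(\rho_j)$, so
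\[
\|\dot x(t)\|\ge|\dot z_j(t)|\ge\frac{|a_j|}{\lambda(t)+|a_j|}\,|z_j(t)|\ge\frac{h_j}{1+h_j}\cdot\frac{3\rho_j}{h_j}>\rho_j .
\]
This contradiction proves the claim. By \eqref{Theta}, $\int_0^{+\infty}\eps/\lambda\,dt\le\Theta$. Hence $z_{-1}(t)\ge e^{-\Theta}$ for all $t$, and $x$ does not converge weakly to $0$.
\end{proof}

\noindent\textbf{Example}: Take $\alpha(r)=r^{p-1}$, and $\eps(t)=t^{-\theta}(\log t)^{-\kappa}$ for large $t$, with $\theta>0$. Then
\[
\begin{array}{lcl}
(\mathcal S_1)&\iff&\theta<\frac{p+1}2,\ \text{ or }\ \theta=\frac{p+1}2\text{ and }\kappa\le\frac{p+1}2;\\[3pt]
(\mathcal S_2)&\iff&\theta<p,\ \text{ or }\ \theta=p\text{ and }\kappa\le\frac{p+1}2;\\[3pt]
(\mathcal S_3)&\iff&\theta<p,\ \text{ or }\ \theta=p\text{ and }\kappa\le p.
\end{array}
\]
Consider cubic regularization, $p=2$. The control $t^{-2}$ selects for every convex function, but not for every monotone operator on $\ell^2$. The control $(t\log t)^{-2}$ selects for every convex function on every $\R^n$, but fails for a quadratic form on $\ell^2$.

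\subsection{Rate of convergence}

For power feedbacks with $p>1$, the residual decays at least as fast as the control, for every power control allowed by Theorem \ref{main}.

\begin{thm}\label{rate}
Let $\alpha(r)=r^{p-1}$ with $p>1$, and let $\eps(t)=(1+t)^{-\theta}$. Assume either that $0<\theta\le\frac{p+1}2$, or that $A=\partial\Phi$ and $0<\theta\le p$. Then every trajectory converges strongly to $x^*$ and satisfies $\|v(t)\|=O(t^{-\theta})$. If $A=\partial\Phi$, then also $\Phi(x(t))-\min\Phi=o(t^{-\theta})$.
\end{thm}

\begin{proof}
Strong convergence follows from Theorem \ref{main}. Since $\Phi(x)-\min\Phi\le\|v\|\|x-x^*\|$, it suffices to show that $\|F\|/\eps$ is bounded.

Suppose that it is not. Choose a sequence of times $t\to+\infty$ along which this ratio tends to $+\infty$ and equals its maximum over $[0,t]$. For such a large $t$ and $s\in[t/2,t]$, Lemma \ref{lyap} gives
\[
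\tfrac12\|F(t)\|\le\|F(t)\|-R\eps(s)\le\|F(s)\|\le2^\theta\|F(t)\| .
\]
Thus $[t/2,t]\subset\Omega_1$. On this interval, $\|F\|$, $r$ and $\gamma$ stay within constant factors of their values at $t$. By \eqref{omega},
\[
\int_{t/2}^t(q+\gamma r)\,ds\le Cr(t),\qquad\text{and hence}\qquad t\gamma(t)\le C .
\]
Integrating \eqref{V} over $[t/2,t]$ with $z=x^*$, and using $y\to x^*$, we obtain $tr(t)^2\to0$. If $\theta\le\frac{p+1}2$, then
\[
t\gamma(t)=t^{\frac{p+1}2}\eps(t)\,\big(tr(t)^2\big)^{\frac{1-p}2}\to+\infty,
\]
a contradiction.

If $A=\partial\Phi$, we integrate \eqref{W} over $[t/2,t]$. Since $W(t/2)\le C\|F(t)\|$, this gives $tr(t)\le C$. Then $\|F(t)\|=r(t)^p\le Ct^{-p}$, which contradicts the choice of the times $t$ when $\theta\le p$.
\end{proof}

\section{Viscosity selection for Newton-type algorithms}

Set $\eps_k=\eps(k)$. Every positive nonincreasing sequence which tends to zero arises in this way. Given $y_k\in\Hs$, find $x_k$ and $v_k\in Ax_k$ such that, with $r_k=\|x_k-y_k\|$ and $F_k=v_k+\eps_kx_k$,
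\begin{subequations}\label{alg}
\begin{equation}\label{alga}
\|F_k+\alpha(r_k)(x_k-y_k)\|\le\tfrac14\alpha(r_k)r_k .
\end{equation}
Then put
\begin{equation}\label{algb}
y_{k+1}=y_k-F_k/\alpha(r_k),
\end{equation}
\end{subequations}
with $y_{k+1}=y_k$ if $r_k=0$. This is a hybrid proximal extragradient step \cite{SS} for $A+\eps_kI$, with a large-step rule in the sense of Monteiro and Svaiter \cite{MS}. There are two main instances.

The \emph{exact step} solves $0\in Ax_k+\eps_kx_k+P(x_k-y_k)$. It is uniquely defined for every maximal monotone $A$, and gives $y_{k+1}=x_k$.

The \emph{Newton step} applies to $A=B+A_0$, where $A_0$ is maximal monotone and $B:\Hs\to\Hs$ is monotone with an $L$-Lipschitz derivative. Take $\alpha(r)=Mr$ with $M>0$ and $M\ge2L$, and solve
\begin{equation}\label{newton}
By_k+DB(y_k)(x_k-y_k)+w_k+\eps_kx_k+M\|x_k-y_k\|(x_k-y_k)=0,\qquad w_k\in A_0x_k .
\end{equation}
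Then $v_k=Bx_k+w_k$ satisfies \eqref{alga}, because the linearization error is at most $Lr_k^2/2$. For $B=\nabla\Phi$ and $A_0=0$, this is the cubic regularized Newton step \cite{NP} for $\Phi+\frac{\eps_k}2\|\cdot\|^2$. For linear $B$ it coincides with the exact step.

\begin{thm}\label{discrete}
Assume $(\mathcal H_\alpha)$ and $(\mathcal H_\eps)$, and let $A$ be maximal monotone with $\zer A\neq\emptyset$. Any sequences $(x_k)$, $(y_k)$ which satisfy \eqref{alg} converge weakly to a common zero of $A$. They converge strongly to $x^*$ in each of the cases (i), (ii), (iii) of Theorem \ref{main}.

In each of the cases (i$'$), (ii$'$), (iii$'$), there are an operator of the indicated type and a point $y_0$ for which the exact steps do not converge weakly to $x^*$.
\end{thm}

If $\psi$ is the integrand of one of the conditions $(\mathcal S_i)$, then $\frac12\psi(k+1)\le\psi(t)\le2\psi(k)$ on $[k,k+1]$. So the integrals may be replaced by series. Since the counterexamples are linear, the three necessary and sufficient conditions for the Newton method \eqref{newton}, \eqref{algb} are
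\[
\sum_k\eps_k^{2/3}=+\infty,\qquad\sum_kk^{1/3}\eps_k^{2/3}=+\infty,\qquad\sum_k\sqrt{\eps_k}=+\infty .
\]

\begin{proof}
(1) \emph{The monotone case.} By \eqref{alg},
\[
\|y_{k+1}-x_k\|\le\tfrac14r_k,\qquad\tfrac34\alpha(r_k)r_k\le\|F_k\|\le\tfrac54\alpha(r_k)r_k .
\]
When $r_k>0$, set $\mu_k=1/\alpha(r_k)$ and $\gamma_k=\mu_k\eps_k$. Expanding the squares around $x_k$ gives, for every $z\in\Hs$,
\begin{equation}\label{dfejer}
\|y_{k+1}-z\|^2\le\|y_k-z\|^2-\tfrac{15}{16}r_k^2-2\mu_k\langle v_k,x_k-z\rangle-2\gamma_k\langle x_k,x_k-z\rangle .
\end{equation}
If $r_k=0$ or $\langle x_k,x_k-x^*\rangle\ge0$, then $\|y_{k+1}-x^*\|\le\|y_k-x^*\|$. Otherwise $\|x_k-x^*\|\le\|x^*\|$, and so
\[
\|y_{k+1}-x^*\|\le\|x^*\|+\tfrac14r_k\le\tfrac14\|y_k-x^*\|+\tfrac54\|x^*\| .
\]
Hence $(y_k)$ is bounded. Since $r_k\le\frac43\|y_{k+1}-y_k\|$, the number $R=\sup_k\|x_k\|$ is finite, and $y_k\to x^*$ implies $x_k\to x^*$.

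Until the end of step (3), suppose that $\limsup\|y_k-x^*\|>\delta>0$. By the weak-strong closedness of the graph of $A$, there is $\kappa>0$ such that
\[
v\in Ax,\quad\|x\|\le R,\quad\|v\|\le\kappa\quad\Longrightarrow\quad\langle x^*,x-x^*\rangle\ge-\delta^2/8 .
\]
Choose $\bar r\in\,]0,\delta]$ with $\frac54\alpha(\bar r)\bar r\le\kappa/2$. We claim that, for large $k$, the inequality $\|y_{k+1}-x^*\|\ge\delta$ implies
\begin{equation}\label{dfree}
\begin{gathered}
\|F_k\|\ge\delta\eps_k/4,\\
\|y_{k+1}-x^*\|^2+\tfrac12r_k^2+2\mu_k\langle v_k,x_k-x^*\rangle+\tfrac14\delta^2\gamma_k\le\|y_k-x^*\|^2 .
\end{gathered}
\end{equation}
If $r_k\ge\bar r$, this follows from \eqref{dfejer}, since $\|F_k\|\ge\frac34\alpha(\bar r)\bar r$ and $\gamma_k\le\eps_k/\alpha(\bar r)\to0$. If $r_k<\bar r$ and $k$ is large, then $\|v_k\|\le\kappa$ and $\|x_k-x^*\|\ge\delta/2$. Hence
\[
\eps_k^{-1}\|F_k\|\,\|x_k-x^*\|\ge\langle x_k,x_k-x^*\rangle\ge\tfrac12\|x_k-x^*\|^2\ge\delta^2/8 .
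\]
This gives the first inequality of \eqref{dfree}, so that $r_k>0$, and then the second by \eqref{dfejer}.

In particular, $\|y_{k+1}-x^*\|\ge\delta$ implies $\|y_k-x^*\|\ge\delta$ for large $k$. By backward induction, \eqref{dfree} holds for all large $k$; only such indices are considered in steps (1)--(3) from now on. Summing, we obtain
\begin{equation}\label{dsum}
\sum_k\big(r_k^2+\gamma_k+\mu_k\langle v_k,x_k-x^*\rangle\big)<+\infty .
\end{equation}
Thus $(\mathcal S_1)$ fails. Moreover $x_k-y_k\to0$ and $v_k\to0$. By \eqref{dfejer}, $\|y_k-z\|$ converges for every $z\in\zer A$, and Opial's lemma gives weak convergence.

\smallskip
(2) \emph{The convex case.} Let $A=\partial\Phi$ and $\pi_k=\alpha(r_k)r_k^2$. We have $\langle F_k,y_k-x_k\rangle\ge\frac34\pi_k$, and
\[
|\langle F_k,x_{k-1}-y_k\rangle|\le\tfrac5{16}\alpha(r_k)r_kr_{k-1}\le\tfrac5{16}(\pi_k+\pi_{k-1}).
\]
Therefore
\begin{equation}\label{descent}
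\langle F_k,x_{k-1}-x_k\rangle\ge\tfrac7{16}\pi_k-\tfrac5{16}\pi_{k-1}.
\end{equation}
Set $W_k=\Phi(x_k)-\min\Phi+\frac{\eps_k}2\|x_k\|^2+\frac5{16}\pi_k$. Since $F_k$ is a subgradient of $\Phi+\frac{\eps_k}2\|\cdot\|^2$ at $x_k$, and $\eps_k\le\eps_{k-1}$, we get $W_{k-1}-W_k\ge\pi_k/8$. Hence
\[
\mu_k\sum_{i\ge k}\pi_i\le r_k^2+8\mu_kW_k ,
\]
and the right-hand side is summable by \eqref{dsum}. Lemma \ref{dyadic}, applied to $r(t)=r_{\lfloor t\rfloor}$, shows that $(\mathcal S_2)$ fails. For large $j$ and $k\ge2^j$ it also gives $\pi_k\le2^{-j}\alpha(2^{-j/2})$, that is,
\begin{equation}\label{rk}
r_k\le2^{-j/2}.
\end{equation}

\smallskip
(3) \emph{The convex case in finite dimension.} For large $j$, let $\rho_j$ be a median of the numbers $r_k$, $2^j\le k<2^{j+1}$. Thus at least half of these indices satisfy $r_k\le\rho_j$, and at least half satisfy $r_k\ge\rho_j$. Among the former, let $k_j$ minimize $\gamma_k$. By \eqref{dsum}, $\sum_j2^j\gamma_{k_j}<+\infty$.

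If $\Phi(\zeta)\le\Phi(x_k)$, then \eqref{dfejer} gives
\[
\|y_{k+1}-\zeta\|^2\le\|y_k-\zeta\|^2+2R\gamma_k(\|y_k-\zeta\|+r_k)-\tfrac{15}{16}r_k^2\le(\|y_k-\zeta\|+2R\gamma_k)^2 .
\]
For a nonempty sublevel set $Z$ of $\Phi$, the number $\dist(y_{k+1},Z)$ is therefore at most $\dist(y_k,Z)+2R\gamma_k$ if $x_k\notin Z$. It is at most $r_k$ if $x_k\in Z$. In view of \eqref{rk}, Lemma \ref{length} applies with
\[
z_j=y_{k_j},\qquad e_j=2^{-j/2}+2R\sum_{k_j\le k<k_{j+1}}\gamma_k,\qquad
Z_j=\Big\{\zeta:\Phi(\zeta)\le\min_{k_j\le k<k_{j+1}}\Phi(x_k)\Big\}.
\]
Since $\sum e_j<+\infty$, and using \eqref{rk} again, we obtain
\begin{equation}\label{chords}
\sum_j\|x_{k_{j+1}}-x_{k_j}\|<+\infty .
\end{equation}

It remains to pass from these chords to the steps. Comparing $\alpha(r)r$ with $32R\eps_k$ shows that
\[
R\eps_kr\le\tfrac1{32}\alpha(r)r^2+C\eps_k\beta(\eps_k)\qquad\text{for all }r>0 .
\]
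Since $\|x_{k-1}-x_k\|\le r_{k-1}+r_k$, inequality \eqref{descent} yields
\[
\Phi(x_{k-1})-\Phi(x_k)\ge\tfrac{13}{32}\pi_k-\tfrac{11}{32}\pi_{k-1}-C\eps_k\beta(\eps_k).
\]
Sum over $k_j<k\le k_{j+2}$. At least $2^j$ of these indices satisfy $r_k\ge\rho_{j+1}$, so
\[
\tfrac1{16}2^j\alpha(\rho_{j+1})\rho_{j+1}^2\le\|v_{k_j}\|\,\|x_{k_j}-x_{k_{j+2}}\|+\pi_{k_j}+C2^j\eps_{k_j}\beta(\eps_{k_j}).
\]
The first inequality of \eqref{dfree} gives $\|v_k\|\le C\alpha(r_k)r_k$ and $\beta(\eps_k)\le Cr_k$. As $r_{k_j}\le\rho_j$, it follows that
\[
2^j\alpha(\rho_{j+1})\rho_{j+1}^2\le C\alpha(\rho_j)\rho_j\,d_j,\qquad d_j:=\|x_{k_j}-x_{k_{j+2}}\|+\rho_j+2^j\gamma_{k_j}.
\]
The sequence $(d_j)$ is summable, by \eqref{rk}, \eqref{chords} and the choice of $k_j$. Distinguishing the cases $\rho_{j+1}\le\rho_j/4$ and $\rho_{j+1}>\rho_j/4$, we find
\[
2^{j+1}\rho_{j+1}\le\tfrac12\,2^j\rho_j+Cd_j .
\]
Hence $\sum2^j\rho_j<+\infty$. Finally $\beta(\eps(2^{j+1}))\le\beta(\eps_{k_j})\le C\rho_j$. So $\beta(\eps)$ is integrable, and $(\mathcal S_3)$ fails.

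\smallskip
(4) \emph{Counterexamples.} For $A=0$, the exact step satisfies $r_k=\beta(\eps_k\|y_{k+1}\|)$. Hence
\[
\max(1,\|y_k\|)\le(1+\beta(\eps_k))\max(1,\|y_{k+1}\|).
\]
If $(\mathcal S_3)$ fails, the product $\prod_k(1+\beta(\eps_k))$ is finite. When $\|y_0\|$ exceeds it, $\|y_k\|>1$ for all $k$. The iterates stay on the line $\R y_0$, so they do not converge weakly to $0$.

In cases (i$'$) and (ii$'$), take the operator constructed in the proof of Theorem \ref{main}, and the initial point \eqref{init}. By induction $y_k\ne0$ and $r_k>0$, and the coordinates of $y_k$ satisfy
\[
z_{j,k+1}=\frac{z_{j,k}}{1+\mu_k(\eps_k+a_j)} .
\]
Suppose that $k\in J_j$ is the first index with $r_k\le\rho(k)$. For $l<k$,
\[
\log|1+\mu_l(\eps_l+a_j)|\le\mu_l\eps_l+(\mu_l|a_j|)^\nu\le\frac{\eps_l}{\alpha(\rho(l))}+2^{-j}.
\]
By \eqref{Theta}, $|z_{j,k}|\ge3\rho_j/h_j$. Since $\mu_k|\eps_k+a_j|\ge h_j$, we obtain
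\[
r_k\ge|z_{j,k+1}-z_{j,k}|\ge\frac{h_j}{1+h_j}|z_{j,k}|>\rho_j ,
\]
a contradiction. So $r_k>\rho(k)$ for all $k$. Then $\sum\gamma_k\le\Theta$, and $z_{-1,k}\ge e^{-\Theta}$ for all $k$.
\end{proof}

\section{Perspective}

The following questions remain open.
\begin{enumerate}
\item Find the exact criterion for maximal monotone operators on $\R^n$. By Theorem \ref{main}, $(\mathcal S_1)$ is sufficient and $(\mathcal S_3)$ is necessary. The answer may depend on $n$.
\item Decide whether the convex criteria remain valid for the cubic regularized Newton method without the correction \eqref{algb}.
\item Replace $\frac12\|x\|^2$ by a general convex viscosity function.
\end{enumerate}

\end{document}
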